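\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\sh}{short}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nf}{nf}
\DeclareMathOperator{\spn}{span}
\floatname{algorithm}{Procedure}

\begin{document}

\title[Computing elements of prescribed form by elimination]{Computing monomials and other elements of prescribed form in two-sided ideals by elimination}
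\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hofstadler, Raab, and Regensburger obtained the monomials in a right ideal of the free algebra by elimination and left the case of two-sided ideals open.
We solve this problem over every field.
We also give explicit elimination formulas for the homogeneous part of an ideal with respect to any finitely presented monoid and, for every $s$, for the subideal generated by the polynomials with at most $s$ terms.
More generally, we prove that a map on proper ideals can be computed by elimination from finitely many fixed auxiliary relations if and only if it is defined by an enumerable set of linear rules.
The resulting procedures enumerate Gr\"obner bases and need not terminate.
For finitely generated right ideals over a computable field, we show that the existence of a nonzero element with at most $s$ terms is decidable if and only if the field is algebraic over a finite field.
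\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Identities between matrices or linear operators can be read as elements of a free algebra $K\<X>$, and further identities can be derived from them by computing in the two-sided ideal that they generate~\cite{RRH21}.
Often only the shape of the desired consequence is known in advance.
One then has to describe all elements of that shape in the ideal.
In this paper, we determine when this can be done by a single elimination.

For a concrete instance, let $A$ and $B$ be operators with Moore--Penrose inverses $A^\dagger$ and $B^\dagger$, and assume $AB=0$.
It follows that $B^\dagger A^\dagger=0$.
Which other products of these operators and their adjoints are forced to vanish?
If $I$ is the ideal generated by the assumptions, this asks for its \emph{monomial part} $\mon(I)$, the ideal generated by all monomials in $I$.
Asking which products are forced to be proportional leads in the same way to the binomials in $I$.

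For commutative polynomials, the monomial part and the homogeneous part for an integer matrix grading are elimination ideals~\cite{SST00,Mil16}.
Hofstadler, Raab, and Regensburger carried this over to the free algebra.
They treat homogeneous parts of two-sided ideals for gradings by $\ZZ^k$ \cite[Theorem~4.4]{HRR22} and monomial parts of right ideals \cite[Theorem~5.4]{HRR22}.
They show that their construction for monomials fails for two-sided ideals, where they cover only Gr\"obner bases whose leading monomials and tails involve disjoint sets of variables \cite[Proposition~5.14]{HRR22}.
The general case is the open problem at the end of their paper.

In Section~\ref{sec hom}, we solve this problem.
If $F\subseteq K\<x_1,\dots,x_n>$ generates the two-sided ideal $I$ and $F'$ is a copy of $F$ in new indeterminates $x_i'$, then
\[
 \mon(I)=\bigl(F',\ x_i't_j-t_jx_i',\ x_i-x_i't_i \bigm| 1\le i,j\le n\bigr)\cap K\<X>.
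\]
This is a special case of Theorem~\ref{thm hom}, which holds for gradings by any finitely presented monoid.

Binomials are not the homogeneous elements of a grading, so they require a different idea.
In the commutative case over $\QQ$, they can be found with methods from number theory~\cite{JKK17,KW24}, whereas the existence of a trinomial in an ideal is undecidable~\cite{BHK26}.
In Section~\ref{sec short}, we give for every $s$ an explicit list of $sn^2+2s^2n+3s$ relations of degree at most three from which elimination yields the ideal generated by all elements of $I$ with at most $s$ terms (Theorem~\ref{thm short}).
The list depends neither on $I$ nor on the field.
For commutative polynomials in characteristic zero, no such list exists already for $s=2$.
The results of both sections also apply to right ideals.

Our most general result is Theorem~\ref{thm main} in Section~\ref{sec general}.
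Over an arbitrary field, it characterizes the maps on proper ideals that can be computed by adjoining finitely many fixed relations and eliminating.
They are exactly the maps defined by an enumerable set of linear rules.
In particular, every enumerable family of linear spaces of polynomials can serve as the prescribed form.
Over $\QQ$, this includes the elements $p-q^*q$ with an arbitrary polynomial $q$, which are treated in \cite[Section~4]{HRR22} for monomials $q$.

As in~\cite{HRR22}, elimination provides enumeration procedures.
The monomials of a finitely generated ideal could also be listed by exhaustive search.
What is obtained here is a description by one finitely generated ideal, to which a standard Gr\"obner basis implementation applies, and we make no claim about running times.
In Section~\ref{sec term}, we show that for two-sided ideals it is undecidable whether $\mon(I)=\{0\}$.
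For right ideals, we determine the computable fields over which the existence of a nonzero element with at most $s$ terms is decidable.

Several of our tools have known precursors.
Section~\ref{sec hom} combines the description of gradings by coactions~\cite{Mon93} with the computation of kernels by elimination~\cite{Nor98}.
Theorem~\ref{thm main} is related to Higman's embedding theorem~\cite{Hig61}, whose analog for associative algebras is due to Belyaev~\cite{Bel78}; see \cite[Theorem~13]{BO11} for the unital case.
Relative versions of Higman's theorem are known for groups and some other classes of structures~\cite{HS88,Bel96}.
In our statement, one set of relations has to work for all ideals simultaneously, and the field is arbitrary.
The device of indexing infinitely many polynomials by words and testing the relations on an explicit module also occurs in \cite[Section~4]{Gub26}.

We collect the required background in the next section.

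\section{Preliminaries and notation}

Throughout, $K$ is a field, algebras are associative and unital, and all sets of indeterminates are finite.
We write $\<X>$ for the free monoid on $X=\{x_1,\dots,x_n\}$ and call its elements words or monomials.
The length of a word $w$ is $|w|$, and $\supp(f)$ is the set of monomials occurring in $f\in K\<X>$.
Following~\cite{HRR22}, $(F)$ and $(F)_\rho$ are the two-sided ideal and the right ideal generated by $F$, and $[Y,Z]=\{yz-zy\mid y\in Y,\ z\in Z\}$.
For disjoint $Y,Z$ and $F_1\subseteq K\<Y>$, $F_2\subseteq K\<Z>$, we have
\begin{equation}\label{eq tensor}
 K\<Y,Z>/(F_1\cup F_2\cup[Y,Z])\cong K\<Y>/(F_1)\otimes_K K\<Z>/(F_2).
\end{equation}

Fix a monomial ordering.
A subset $G$ of an ideal $I$ is a \emph{Gr\"obner basis} if, for each nonzero $f\in I$, the leading monomial $\lm(f)$ has a subword $\lm(g)$ with $0\ne g\in G$.
For a \emph{right Gr\"obner basis} of a right ideal, this subword has to be a prefix.
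Over a computable field, Buchberger's procedure enumerates a Gr\"obner basis of any finitely generated ideal~\cite{Mor94}, and interreduction turns a finite right generating set into a finite right Gr\"obner basis \cite[Proposition~4.4.4]{Xiu12}.

For $X\subseteq\Omega$, a monomial ordering on $\<\Omega>$ is an \emph{elimination ordering} for $\Omega\setminus X$ if $\lm(f)\in\<X>$ implies $f\in K\<X>$.

\begin{theorem}\label{thm elim}
If $G$ is a Gr\"obner basis of an ideal $H\subseteq K\<\Omega>$ with respect to an elimination ordering for $\Omega\setminus X$, then $G\cap K\<X>$ is a Gr\"obner basis of $H\cap K\<X>$.
\end{theorem}

\begin{proof}
See \cite[Theorem~3.2]{BB98}.
\end{proof}

We let $X'=\{x_1',\dots,x_n'\}$ be a disjoint copy of $X$ and write $f'$ and $F'$ for the copies in $K\<X'>$ of $f\in K\<X>$ and $F\subseteq K\<X>$.

\begin{definition}\label{def compute}
Let $\Phi$ assign an ideal of $K\<X>$ to each proper ideal of $K\<X>$.
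A finite set $R\subseteq K\<\Omega>$, where $\Omega\supseteq X\cup X'$, \emph{computes $\Phi$ by elimination} if
\begin{equation}\label{eq compute}
 \Phi(I)=(F'\cup R)\cap K\<X>
\end{equation}
for every proper ideal $I=(F)$, finitely generated or not.
\end{definition}

The right-hand side of \eqref{eq compute} does not depend on the choice of $F$.
We exclude $I=K\<X>$ because it is then equal to $K\<X>$ for every $R$.
By Theorem~\ref{thm elim}, any such $R$ gives rise to Procedure~\ref{proc}.

\begin{algorithm}
\caption{Gr\"obner basis enumeration of $\Phi(I)$ over a computable field}
\label{proc}
\begin{algorithmic}[1]
\REQUIRE a finite generating set $F$ of a proper ideal $I$, a set $R\subseteq K\<\Omega>$ that computes $\Phi$ by elimination
\ENSURE the elements of a Gr\"obner basis of $\Phi(I)$
\STATE $H\leftarrow(F'\cup R)\subseteq K\<\Omega>$
\STATE run Buchberger's procedure on $H$ with an elimination ordering for $\Omega\setminus X$
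\STATE output each basis element lying in $K\<X>$ as soon as it appears
\end{algorithmic}
\end{algorithm}

A finitely presented monoid $M$ with generating set $T$ has monoid algebra $K[M]=K\<T>/(R_M)$, where $R_M$ is a finite set of differences of monomials.
We need Post's simulation of Turing machines by such monoids.

\begin{theorem}\label{thm post}
Let $\mathcal L\subseteq\<E>$ be recursively enumerable.
There are a finitely presented monoid $M$, whose generating set $Y$ contains a copy $\{\hat e\mid e\in E\}$ of $E$, and words $y_0,y_1,y_2\in\<Y>$ such that, for $w\in\<E>$, the equality $y_0\hat wy_1=y_2$ holds in $M$ if and only if $w\in\mathcal L$.
\end{theorem}

\begin{proof}
See~\cite{Pos47} or \cite[Chapter~12]{Rot95}.
\end{proof}

\section{Homogeneous and monomial part}\label{sec hom}

Let $M$ be a finitely presented monoid with $K[M]=K\<T>/(R_M)$, and let $d_1,\dots,d_n\in\<T>$.
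Sending $x_i$ to the class of $d_i$ defines a homomorphism $\deg_M\colon\<X>\to M$.
A polynomial is \emph{homogeneous} if $\deg_M$ is constant on its support.
Each $f\in K\<X>$ is the sum of its homogeneous components $f_\alpha$, $\alpha\in M$.
We do not assume that $M$ is commutative or cancellative.

\begin{definition}
The \emph{homogeneous part} $\hom_M(I)$ of a (right) ideal $I\subseteq K\<X>$ is the linear span of the homogeneous elements of $I$.
The \emph{monomial part} $\mon(I)$ is the linear span of the monomials in $I$.
\end{definition}

Both spaces are (right) ideals, since multiplication by a monomial preserves homogeneous elements and monomials.

The constructions in~\cite{HRR22} attach tag variables to the generators of $I$ and later cancel the tags with inverses.
We impose the relations of $I$ on the untagged copy $X'$ and let $X$ stand for the tagged variables.
Then nothing has to be cancelled.

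\begin{theorem}\label{thm hom}
For every ideal $I=(F)\subseteq K\<X>$,
\[
 \hom_M(I)=\bigl(F'\cup R_M\cup[X',T]\cup\{x_i-x_i'd_i\mid 1\le i\le n\}\bigr)\cap K\<X>.
\]
\end{theorem}

\begin{proof}
Let $H\subseteq K\<X,X',T>$ be the ideal in parentheses.
The relations $x_i-x_i'd_i$ only express $X$ in terms of the other generators.
So \eqref{eq tensor} gives an isomorphism
\[
 K\<X,X',T>/H\cong(K\<X>/I)\otimes K[M]
\]
that sends $x_i$ to $(x_i+I)\otimes\deg_M(x_i)$.
It sends $f\in K\<X>$ to $\sum_{\alpha}(f_\alpha+I)\otimes\alpha$.
As $M$ is a basis of $K[M]$, this vanishes if and only if all $f_\alpha$ lie in $I$, that is, if and only if $f\in\hom_M(I)$.
\end{proof}

The case $M=\ZZ^k$ gives the ideal computed in \cite[Theorem~4.4]{HRR22}.
For the free monoid $M=\<t_1,\dots,t_n>$ and $d_i=t_i$, the map $\deg_M$ is injective, so the homogeneous polynomials are the scalar multiples of monomials.
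This answers the question from~\cite{HRR22}.

\begin{corollary}\label{cor mon}
Let $T=\{t_1,\dots,t_n\}$.
For every ideal $I=(F)\subseteq K\<X>$,
\[
 \mon(I)=\bigl(F'\cup[X',T]\cup\{x_i-x_i't_i\mid1\le i\le n\}\bigr)\cap K\<X>.
\]
\end{corollary}

\begin{example}
For $I=(x_1-x_2)$, the two-sided version of the construction in~\cite{HRR22} produces $x_1x_2-x_2x_1$, although $\mon(I)=\{0\}$.
In the proof above, this polynomial is sent to $(x_1^2+I)\otimes(t_1t_2-t_2t_1)\ne0$, so it is not produced here.
\end{example}

\begin{example}
We return to the assumption $AB=0$ from the introduction, where the outcome of the elimination can be determined by hand.
Over $\QQ$, let $I$ be generated by $ab$, by
\[
 aa^\dagger a-a,\qquad a^\dagger aa^\dagger-a^\dagger,\qquad (a^\dagger)^*a^*-aa^\dagger,\qquad a^*(a^\dagger)^*-a^\dagger a,
\]
by the same polynomials for $b$, and by all their adjoints.
Modulo $I$, we have $a^\dagger\equiv a^*(a^\dagger)^*a^\dagger$ and $b^\dagger\equiv b^\dagger(b^\dagger)^*b^*$, together with the adjoint congruences.
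Hence $I$ contains the eight monomials in
\[
 \{a,(a^\dagger)^*\}\cdot\{b,(b^\dagger)^*\}\ \cup\ \{b^*,b^\dagger\}\cdot\{a^*,a^\dagger\}.
\]
To see that they generate $\mon(I)$, take the unit vectors $v_1=(1,0)^T$, $v_2=(0,1)^T$, $v_3=(3/5,4/5)^T$.
The matrices $A=v_3v_1^T$ and $B=v_2v_3^T$ satisfy all relations with $A^\dagger=A^*=A^T$ and $B^\dagger=B^*=B^T$.
A product of these rank-one matrices vanishes only if it contains $AB$ or $B^TA^T$ as consecutive factors.
So the eight monomials are the minimal leading monomials in the output of Procedure~\ref{proc}.
\end{example}

\section{Short polynomials}\label{sec short}

We now prescribe only the number of terms, leaving both the monomials and the coefficients unknown.

\begin{definition}
For $s\ge1$ and a (right) ideal $I\subseteq K\<X>$, we let $\sh_s(I)$ be the linear span of all $f\in I$ with $|\supp(f)|\le s$.
\end{definition}

This is again a (right) ideal.
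We have $\sh_1(I)=\mon(I)$, and $\sh_2(I)$ is the analog of the binomial part from~\cite{JKK17}.

For $1\le i\le n$ and $1\le j,k\le s$, we take new indeterminates $e_{ij}$, $t_{ij}$, $p_k$, $q_k$, $r$, $u$, $z$, and put $T=\{t_{ij}\}$.
With the Kronecker symbol $\delta_{jk}$, let $R_s$ consist of $[X',T]$ and all polynomials
\begin{equation}\label{eq Rs}
\begin{gathered}
 e_{ij}p_k-p_k(x_i')^{\delta_{jk}}t_{ij},\qquad e_{ij}q_k-q_kx_i^{\delta_{jk}},\\
 rp_k-u,\qquad rq_k-1,\qquad p_kz-q_k .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm short}
For every $s\ge1$ and every ideal $I=(F)\subseteq K\<X>$,
\[
 \sh_s(I)=(F'\cup R_s)\cap K\<X>.
\]
\end{theorem}

We derive this from a general construction that is used again in Section~\ref{sec general}.
It transfers all linear dependences from one infinite family of elements to another by means of finitely many relations.

Let $\mathcal A$ be an algebra.
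As in the theory of rational series~\cite{BR11}, a \emph{linear representation} of a map $\varphi=(\varphi_1,\dots,\varphi_s)\colon\<E>\to\mathcal A^{1\times s}$ consists of a row $\lambda\in\mathcal A^{1\times d}$, a monoid homomorphism $\mu\colon\<E>\to\mathcal A^{d\times d}$, and a matrix $\Gamma\in\mathcal A^{d\times s}$ such that $\varphi(w)=\lambda\mu(w)\Gamma$ for all $w$.
We call $d$ its dimension.

Let $X,Z,E$ be pairwise disjoint, and let
\[
 \varphi\colon\<E>\to K\<Z>^{1\times s},\qquad\psi\colon\<E>\to K\<X>^{1\times s}
\]
have linear representations $(\lambda,\mu,\Gamma)$ and $(\tilde\lambda,\tilde\mu,\tilde\Gamma)$ of dimensions $d$ and $\tilde d$.
We take rows $p=(p_1,\dots,p_d)$ and $q=(q_1,\dots,q_{\tilde d})$ of new indeterminates and three further indeterminates $r,u,z$.
Let $R(\varphi,\psi)$ be the finite set of all entries of the rows
\begin{equation}\label{eq transfer}
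\begin{gathered}
 ep-p\mu(e),\qquad eq-q\tilde\mu(e)\qquad(e\in E),\\
 rp-u\lambda,\qquad rq-\tilde\lambda,\qquad p\Gamma z-q\tilde\Gamma .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop transfer}
Let $L\subseteq K\<Z>$ be a proper ideal.
Let $N\subseteq K\<X>$ be the ideal generated by all finite sums $\sum_{w,k}c_{w,k}\psi_k(w)$, with $c_{w,k}\in K$, for which $\sum_{w,k}c_{w,k}\varphi_k(w)\in L$.
Then
\[
 \bigl(L\cup R(\varphi,\psi)\bigr)\cap K\<X>=N.
\]
\end{proposition}

\begin{proof}
Put $H=(L\cup R(\varphi,\psi))$.
By induction on $|w|$, we have $wp\equiv p\mu(w)$ and $wq\equiv q\tilde\mu(w)$ modulo $H$ for all $w\in\<E>$.
Therefore
\[
 u\varphi(w)z\equiv rp\mu(w)\Gamma z\equiv rwp\Gamma z\equiv rwq\tilde\Gamma\equiv rq\tilde\mu(w)\tilde\Gamma\equiv\psi(w).
\]
Taking linear combinations of the entries shows that $N\subseteq H$.

For the converse, we construct a module that is annihilated by $H$ and whose annihilator in $K\<X>$ is $N$.
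We may assume that $S=K\<X>/N$ is nonzero.
Let $C=K\<Z>/L$, which is nonzero by hypothesis.
By the definition of $N$, the assignment $\varphi_k(w)+L\mapsto\psi_k(w)+N$ respects all linear dependences.
It therefore extends to a $K$-linear map $\sigma\colon C\to S$.

Let $U_0$ be a free right $S$-module of countably infinite rank, and put
\[
 U_1=U_0\otimes_KK\<E>,\qquad U_2=U_0\otimes_KC .
\]
We write maps on the right.
The letters of $X$ act on $U_0$ through $S$.
The letters of $E$ and $Z$ act on $U_1$ and $U_2$, respectively, by right multiplication on the second factor.
For $v\in U_0$, $w\in\<E>$, and $c\in C$, we define linear maps
\begin{align*}
 r&\colon U_0\to U_1,& v&\mapsto v\otimes1,\\
 u&\colon U_0\to U_2,& v&\mapsto v\otimes1,\\
 p_i&\colon U_1\to U_2,& v\otimes w&\mapsto v\otimes(\lambda\mu(w))_i,\\
 q_i&\colon U_1\to U_0,& v\otimes w&\mapsto v\,(\tilde\lambda\tilde\mu(w))_i,\\
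 z&\colon U_2\to U_0,& v\otimes c&\mapsto v\,\sigma(c),
\end{align*}
where polynomials stand for their classes.
The ideal $L$ acts as zero on $U_2$.
The first row in \eqref{eq transfer} vanishes as a row of maps $U_1\to U_2$, because
\[
 (v\otimes w)ep_i=v\otimes\sum_j(\lambda\mu(w))_j\mu(e)_{ji}=(v\otimes w)(p\mu(e))_i .
\]
The same computation applies to the second row, with target $U_0$.
For the remaining rows, we have $vrp_i=v\otimes\lambda_i=vu\lambda_i$, $vrq_i=v\tilde\lambda_i$, and
\[
 (v\otimes w)(p\Gamma)_kz=(v\otimes\varphi_k(w))z=v\psi_k(w)=(v\otimes w)(q\tilde\Gamma)_k .
\]

All three spaces have countably infinite dimension over $K$.
So we can identify $U_1$ and $U_2$ with $U_0$ by fixed linear isomorphisms.
This respects sums, compositions, and identity maps, and it turns each indeterminate into an endomorphism of $U_0$.
In this way, $U_0$ becomes a right module over the free algebra on all indeterminates, and $H$ annihilates it.
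The action of $X$ has not changed, and $U_0$ is a faithful $S$-module.
Hence $H\cap K\<X>\subseteq N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm short}]
If $I=K\<X>$, both sides contain $1$.
Otherwise, let $E=\{e_{ij}\}$, $Z=X'\cup T$, and $L=(F'\cup[X',T])$.
By \eqref{eq tensor}, $K\<Z>/L\cong(K\<X>/I)\otimes K\<T>\ne0$.

Let $w\mapsto w^{(k)}$ be the homomorphism $\<E>\to\<X>$ with $e_{ij}\mapsto x_i^{\delta_{jk}}$, and let $t_w\in\<T>$ be the copy of $w$.
Every $s$-tuple of monomials equals $(w^{(1)},\dots,w^{(s)})$ for some $w$.
We take $\lambda=\tilde\lambda=(1,\dots,1)$, identity matrices $\Gamma=\tilde\Gamma$, and the diagonal $s\times s$ matrices $\mu(e_{ij})$ and $\tilde\mu(e_{ij})$ with $k$-th entries $(x_i')^{\delta_{jk}}t_{ij}$ and $x_i^{\delta_{jk}}$.
Then \eqref{eq transfer} becomes \eqref{eq Rs}, and
\[
 \varphi_k(w)+L=(w^{(k)}+I)\otimes t_w,\qquad\psi_k(w)=w^{(k)} .
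\]
The $t_w$ are linearly independent.
So $\sum_{w,k}c_{w,k}\varphi_k(w)\in L$ if and only if $\sum_kc_{w,k}w^{(k)}\in I$ for each $w$.
Thus the ideal $N$ of Proposition~\ref{prop transfer} is $\sh_s(I)$.
\end{proof}

Right ideals reduce to two-sided ideals with a tag variable $y$, as in~\cite{Hey01,HRR22}.
Let $\pi\colon K\<X,y>\to K\<X>$ be the linear map that sends $yw$ to $w$ for $w\in\<X>$ and all other monomials to $0$.
We extend a given grading by $\deg_M(y)=1$.

\begin{corollary}\label{cor right}
Let $\Phi$ be $\hom_M$ or $\sh_s$, and let $F\subseteq K\<X>$.
If $G$ is a Gr\"obner basis of $\Phi((yF))\subseteq K\<X,y>$, then $\pi(G)$ is a right Gr\"obner basis of $\Phi((F)_\rho)$.
\end{corollary}

\begin{proof}
For monomials $a,b$ and $f\in F$, we have $\pi(ayfb)=fb$ if $a=1$ and $b\in\<X>$, and $\pi(ayfb)=0$ otherwise.
So $\pi$ maps $(yF)$ to $(F)_\rho$, while $f\mapsto yf$ maps $(F)_\rho$ to $(yF)$.
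Both maps preserve homogeneity and do not increase the number of terms.
Hence they restrict to maps between $\Phi((yF))$ and $\Phi((F)_\rho)$.
If $0\ne f\in\Phi((F)_\rho)$, then $y\lm(f)$ therefore has a subword $\lm(g)$ with $g\in G$.
All monomials of $g$ contain $y$.
So $\lm(g)=yw$ for a prefix $w$ of $\lm(f)$, and $\lm(\pi(g))=w$.
\end{proof}

Unlike Corollary~\ref{cor mon}, Theorem~\ref{thm short} has no commutative counterpart.
This follows from a dehomogenized form of \cite[Example~2]{JKK17}.

\begin{proposition}
Let $K$ have characteristic zero and let $X=\{x_1,x_2\}$.
There is no finite subset $R$ of a commutative polynomial ring $K[\Omega]$, $\Omega\supseteq X\cup X'$, such that, for all proper ideals $I=(F)\subseteq K[X]$, the ideal $(F'\cup R)\cap K[X]$ is spanned by the elements of $I$ with at most two terms.
\end{proposition}

\begin{proof}
For $k\ge1$, let $I_k=((x_1-1)^2,\ x_2-1-k(x_1-1))$.
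Modulo $I_k$, we have $x_1^ix_2^j\equiv1+(i+kj)(x_1-1)$.
So the elements of $I_k$ with at most two terms span the principal ideal $(x_2-x_1^k)$, whose nonzero elements have degree at least $k$.
However, the degrees in a reduced commutative Gr\"obner basis are bounded in terms of the number of variables and the degrees of the generators~\cite{Dub90}.
For fixed $R$, the elimination ideals would thus be generated in degrees bounded independently of $k$.
\end{proof}

\section{Forms computable by elimination}\label{sec general}

In this section, we determine all maps $\Phi$ to which Procedure~\ref{proc} applies.
Let $\tau$ be a central indeterminate.
We use it to collect finitely many membership conditions in one polynomial: $g\in K\<X>[\tau]$ lies in $I[\tau]$ if and only if all its coefficients lie in $I$.

\begin{definition}
A \emph{rule} is a pair $(g,h)\in K\<X>[\tau]\times K\<X>$.
For a set $W$ of rules and an ideal $I\subseteq K\<X>$, we put
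\[
 \Phi_W(I)\coloneqq\bigl(h\bigm|(g,h)\in\spn_KW,\ g\in I[\tau]\bigr).
\]
We call $W$ \emph{enumerable} if it is the image of a recursively enumerable set $W_0$ of rules with coefficients in a polynomial ring $\ZZ[\xi_1,\dots,\xi_l]$ under a substitution $\xi_i\mapsto\gamma_i\in K$.
\end{definition}

No computability assumption on $K$ is involved.
Passing to the span is what allows unknown coefficients from all of $K$, even if $K$ is uncountable.
Over $\QQ$, any recursively enumerable set of rules becomes enumerable in this sense after clearing denominators, which does not change $\Phi_W$.

\begin{theorem}\label{thm main}
Let $K$ be any field, and let $\Phi$ assign an ideal of $K\<X>$ to each proper ideal of $K\<X>$.
Then the following are equivalent.
\begin{enumerate}
\item Some finite set $R$ computes $\Phi$ by elimination.
\item There is an enumerable set $W$ of rules with $\Phi(I)=\Phi_W(I)$ for all proper ideals $I$.
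\end{enumerate}
\end{theorem}

The two implications are the next two lemmas.

\begin{lemma}
For every finite $R\subseteq K\<\Omega>$ with $\Omega\supseteq X\cup X'$, there is an enumerable $W$ such that $\Phi_W(I)=(I'\cup R)\cap K\<X>$ for all proper ideals $I$.
\end{lemma}

\begin{proof}
Choose computable injections that assign an even number $\kappa(a,b)\in\NN$ to each pair $a,b\in\<\Omega>$ and an odd number $\kappa(w)\in\NN$ to each $w\in\<\Omega>\setminus\<X>$.
For $f=\sum_wc_ww\in K\<\Omega>$, define the rule
\[
 \Theta(f)=\Bigl(\sum_{w\notin\<X>}c_w\tau^{\kappa(w)},\ \sum_{w\in\<X>}c_ww\Bigr),
\]
which depends linearly on $f$.
Let $W$ consist of the rules
\[
 \Theta(ahb)\qquad\text{and}\qquad\Theta(am'b)+(m\tau^{\kappa(a,b)},0)
\]
for $a,b\in\<\Omega>$, $h\in R$, and $m\in\<X>$.
Replacing the finitely many coefficients of $R$ by indeterminates $\xi_i$ shows that $W$ is enumerable.

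The span of $W$ consists of the rules
\[
 \Theta(f)+\Bigl(\sum_{a,b}g_{a,b}\tau^{\kappa(a,b)},0\Bigr)\qquad\text{with}\qquad f=f_0+\sum_{a,b}a\,g_{a,b}'\,b,
\]
where $f_0\in(R)$ and almost all of the $g_{a,b}\in K\<X>$ are zero.
A proper ideal $I$ contains no nonzero scalar.
So the first entry of such a rule lies in $I[\tau]$ if and only if all $g_{a,b}$ lie in $I$ and $f\in K\<X>$.
In this case the second entry is $f$.
The polynomials $f$ arising in this way are exactly the elements of $(I'\cup R)\cap K\<X>$.
\end{proof}

\begin{lemma}
For every enumerable set $W$ of rules, some finite set $R$ computes $\Phi_W$ by elimination.
\end{lemma}

\begin{proof}
Let $W_0$, $\xi_i$, and $\gamma_i$ be as in the definition.
We first encode rules by words.
Let $E$ consist of two separators $\#_1,\#_2$ and one letter $e_\ell$ for each $\ell\in X\cup\{\tau,\xi_1,\dots,\xi_l,-1\}$.
The value of a word $e_{\ell_1}\cdots e_{\ell_m}$ without separators is the product $\ell_1\cdots\ell_m$.
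Every $w\in\<E>$ factors uniquely as
\[
 w=w_1\#_{i_1}w_2\#_{i_2}\cdots w_k\#_{i_k}w_{k+1}
\]
with blocks $w_j$ that contain no separator.
Let $g(w)$ be the sum of the values of the blocks followed by $\#_1$.
Let $h(w)$ be the sum of the values of the blocks followed by $\#_2$, with $\tau$ replaced by $1$.
The map $w\mapsto(g(w),h(w))$ is computable and takes every rule over $\ZZ[\xi_1,\dots,\xi_l]$ as a value.
So the preimage $\mathcal L$ of $W_0$ is recursively enumerable.
From now on we substitute $\gamma_i$ for $\xi_i$, so that
\[
 W=\{(g(w),h(w))\mid w\in\mathcal L\}.
\]

The map $g$ has a linear representation with $\lambda=(1,1,0)$, $\Gamma=(0,0,1)^T$, and
\[
 \mu(e_\ell)=\begin{pmatrix}1&0&0\\0&\ell&0\\0&0&1\end{pmatrix},\quad
 \mu(\#_1)=\begin{pmatrix}1&1&0\\0&0&1\\0&0&1\end{pmatrix},\quad
 \mu(\#_2)=\begin{pmatrix}1&1&0\\0&0&0\\0&0&1\end{pmatrix}.
\]
Indeed, by induction, the entries of $\lambda\mu(w)$ are $1$, the value of the last block, and $g(w)$.
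Exchanging the separators and replacing $\tau$ by $1$ gives a linear representation of $\psi\coloneqq h$ over $K\<X>$.

Next, we arrange that words outside $\mathcal L$ take part in no linear dependence.
Choose $M$, $Y$, and $y_0,y_1,y_2$ for $\mathcal L$ by Theorem~\ref{thm post}.
Let $T=\{t_e\mid e\in E\}$ be another copy of $E$, write $t_w$ for the copy of $w$, and put $Z=X'\cup\{\tau\}\cup Y\cup T$.
Let $R_0\subseteq K\<Z>$ consist of $R_M$ and the commutators between any two different ones of these four sets.
There is a map $\varphi\colon\<E>\to K\<Z>$ with a linear representation of dimension five such that
\[
 \varphi(w)\equiv g(w)'\,\tau+(y_0\hat wy_1-y_2)\,t_w\pmod{(R_0)}.
\]
To obtain it, we copy the representation of $g$ to $X'$, multiply its $\Gamma$ by $\tau$, and form the direct sum with the one-dimensional representations $(y_0,\ e\mapsto\hat et_e,\ y_1)$ and $(-y_2,\ e\mapsto t_e,\ 1)$.
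The finite set $R=R_0\cup R(\varphi,\psi)$ has been chosen without reference to an ideal.

Now let $I$ be proper and put $L=(I'\cup R_0)\subseteq K\<Z>$.
By \eqref{eq tensor},
\[
 K\<Z>/L\cong(K\<X>/I)[\tau]\otimes K[M]\otimes K\<T>\ne0 .
\]
Consider the image of a finite sum $\sum_wc_w\varphi(w)$ in this algebra.
Its part of positive degree in $\tau$ vanishes if and only if $\sum_wc_wg(w)\in I[\tau]$.
Its part of degree zero is $\sum_wc_w\otimes(y_0\hat wy_1-y_2)\otimes t_w$.
Since the $t_w$ are linearly independent, this vanishes if and only if $c_w=0$ for all $w\notin\mathcal L$.
Hence the ideal $N$ of Proposition~\ref{prop transfer} is $\Phi_W(I)$, and $(I'\cup R)\cap K\<X>=\Phi_W(I)$.
\end{proof}

This completes the proof of Theorem~\ref{thm main}.
To apply it to elements of prescribed form, we call a set $B\subseteq\NN\times K\<X>$ enumerable if $W_B=\{(f\tau^k,f)\mid(k,f)\in B\}$ is enumerable.

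\begin{corollary}\label{cor forms}
Let $B\subseteq\NN\times K\<X>$ be enumerable and let $V_k=\spn_K\{f\mid(k,f)\in B\}$.
The map sending a proper ideal $I$ to the ideal generated by $\bigcup_k(I\cap V_k)$ can be computed by elimination.
\end{corollary}

\begin{proof}
The span of $W_B$ consists of the rules $(\sum_kf_k\tau^k,\sum_kf_k)$ with $f_k\in V_k$ almost all zero.
So the map in question is $\Phi_{W_B}$.
\end{proof}

\begin{example}
Let $K=\QQ$, let ${}^*$ be the involution of $\QQ\<X,X^*>$ that exchanges $x_i$ and $x_i^*$ and reverses products, and fix a polynomial $p$.
An element $p-\sum_jq_j^*q_j$ of $I$ is an algebraic certificate for the positivity of $p$.
We list all polynomials of this form, with any number of arbitrary $q_j\in\QQ\<X,X^*>$, and let $V_k$ be the line spanned by the $k$-th one.
By Corollary~\ref{cor forms}, one finite set of relations, depending on $p$, yields for every proper ideal $I$ the ideal generated by all certificates in $I$.
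The same holds if we allow only one summand $q^*q$.
\end{example}

\begin{remark}
For rules of the form $(0,h)$ and $I=\{0\}$, Theorem~\ref{thm main} says that a finitely generated algebra with enumerable relations embeds in a finitely presented one.
This special case is the known embedding theorem of~\cite{Bel78,BO11}.
\end{remark}

\section{Termination}\label{sec term}

Finally, we ask when enumeration can be replaced by a terminating algorithm.
In the following decision problems, the input consists of $X$ and a finite set $F\subseteq K\<X>$.

\begin{theorem}\label{thm term}
Let $K$ be a computable field and let $s\ge1$.
\begin{enumerate}
\item Suppose that $K$ is algebraic over a finite field.
Then it is decidable whether $\sh_s((F)_\rho)=\{0\}$.
Moreover, one can compute a finite automaton accepting the monomials in $(F)_\rho$, decide whether $\mon((F)_\rho)$ is finitely generated, and compute a finite right Gr\"obner basis of it in that case.
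\item If $K$ is not algebraic over a finite field, it is undecidable whether $\sh_s((F)_\rho)=\{0\}$.
\item For every $K$, it is undecidable whether $\mon((F))=\{0\}$.
\end{enumerate}
\end{theorem}

For $K=\QQ$ and $s=1$, the negative statements already follow from Paterson's theorem on vanishing matrix products~\cite{Pat70}, whose relevance for noncommutative ideals is noted in \cite[Remark~20]{JKK17}.
Our proof of (2) adapts his encoding.
For commutative ideals over finite fields, the existence of short polynomials is decidable as well \cite[Proposition~6.2]{BHK26}.

For (1), we need a lemma on normal forms.
Let $G$ be a finite right Gr\"obner basis of $(F)_\rho$ for a degree lexicographic ordering, obtained by interreduction, and let $D\ge0$ bound the degrees of its elements.
We write $\nf(f)$ for the normal form of $f$ under right reduction by $G$, and set $\deg0=-\infty$.

\begin{lemma}\label{lem escape}
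Let $f=c+\sum_{x\in X}f_xx$ with $c\in K$ and $f_x\in K\<X>$.
If $\deg\nf(f)\le D$, then $\deg\nf(f_x)\le D$ for all $x\in X$.
\end{lemma}

\begin{proof}
The polynomial $g=c+\sum_x\nf(f_x)x$ has the same normal form as $f$, and its summands have disjoint supports.
Suppose that some $\nf(f_x)$ has degree greater than $D$.
Then $\lm(g)=mx$ for some $x\in X$ and some right irreducible $m$ with $|m|>D$.
Every prefix of $mx$ of length at most $D$ is a prefix of $m$.
So $mx$ is right irreducible and remains the leading monomial of $\nf(g)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm term}]
(1) The coefficients of $F$ generate a finite subfield $K_0$, which we can compute, and $G\subseteq K_0\<X>$.
Let $Q$ be the finite set of normal forms in $K_0\<X>$ of degree at most $D$.
Consider the automaton with states $Q$, initial state $\nf(1)$, accepting state $0$, and a transition labelled $x$ from $g$ to $\nf(gx)$ whenever the latter lies in $Q$.
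By Lemma~\ref{lem escape}, all prefixes of a monomial in $(F)_\rho$ have their normal form in $Q$.
So the automaton accepts exactly the monomials in $(F)_\rho$.
After deleting the transitions leaving $0$, it accepts those without a proper prefix in $(F)_\rho$.
These are the minimal monomial generators of $\mon((F)_\rho)$, and they form a right Gr\"obner basis.
One can decide whether an automaton accepts only finitely many words, and list them if so.

Next, suppose that $\sh_s((F)_\rho)\ne\{0\}$.
We claim that $(F)_\rho$ contains a nonzero $f\in K_0\<X>$ with at most $s$ terms and $\deg f<s|Q|$.
This reduces the decision to a finite search.
Normal forms of monomials are linearly dependent over $K$ only if they are so over $K_0$.
Hence there is a nonzero $f\in(F)_\rho\cap K_0\<X>$ with at most $s$ terms, and we choose it with $\sum_{w\in\supp(f)}|w|$ minimal.

For a word $a$, define $f_a$ by letting $f_aa$ be the sum of the terms of $f$ whose monomial ends in $a$.
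Then $f_1=f$ and $f_a\in K_0+\sum_xf_{xa}x$.
So Lemma~\ref{lem escape} gives $\nf(f_a)\in Q$ for all $a$.
Assume that some $w\in\supp(f)$ has $|w|\ge s|Q|$.
Each of its $|w|+1$ suffixes $a$ determines a pair
\[
 (|\supp(f_a)|,\ \nf(f_a))\in\{1,\dots,s\}\times Q .
\]
Two suffixes $a$ and $ba$ with $b\ne1$ determine the same pair.
Equality of the first entries means that $f_a=f_{ba}b$.
Equality of the second entries shows that $(f-f_aa)+f_{ba}a\in(F)_\rho$.
No monomial of $f-f_aa$ ends in $a$, so this polynomial has as many terms as $f$.
The total length of its monomials is smaller, a contradiction.

(2) Let $\theta=2$ in characteristic zero, and otherwise let $\theta\in K$ be transcendental over the prime field.
The map
\[
 \nu(\epsilon_1\cdots\epsilon_k)=\theta^k+\sum_{i=1}^k\epsilon_i\theta^{k-i}
\]
on words over $\{0,1\}$ is injective and satisfies
\begin{equation}\label{eq nu}
 \nu(ab)=\theta^{|b|}(\nu(a)-1)+\nu(b).
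\end{equation}
We reduce from the modified Post correspondence problem, which is undecidable \cite[Section~8.5]{HU79}.
Given binary words $a_1,b_1,\dots,a_m,b_m$, it asks whether $a_1a_{i_1}\cdots a_{i_k}=b_1b_{i_1}\cdots b_{i_k}$ for some indices $i_1,\dots,i_k$ with $k\ge0$.

Let $X=\{x_0,\dots,x_m\}$ and $\zeta=(\nu(a_1),\nu(b_1),1)\in K^3$.
For $i\ge1$, let $x_i$ act on $K^3$ by the linear map, given by \eqref{eq nu}, that sends each $(\nu(a),\nu(b),1)$ to $(\nu(aa_i),\nu(bb_i),1)$.
Let $x_0$ act by $(c_1,c_2,c_3)\mapsto(c_1-c_2)\zeta$.
If $w$ does not contain $x_0$, then $\zeta w\ne0$, and $\zeta wx_0$ is a scalar multiple of $\zeta$ that vanishes exactly when $w$ encodes a solution.
So some monomial annihilates $\zeta$ if and only if there is a solution.

Let $w\mapsto\bar w$ be the injective homomorphism into binary words with $x_i\mapsto0^i1$.
By \eqref{eq nu}, $\nu(\overline{wx_i})$ is an affine function of $\nu(\bar w)$.
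The binomial theorem therefore gives a linear action of $X$ on $K^s$ and a vector $\eta$ with
\[
 \eta w=(1,\nu(\bar w),\dots,\nu(\bar w)^{s-1})\qquad\text{for all }w\in\<X>.
\]
By Vandermonde's determinant, these vectors are linearly independent for any $s$ distinct words.
Let each $x_i$ act on $K^3\otimes K^s$ by the tensor product of its two matrices, and let $I_\rho$ be the annihilator of $\zeta\otimes\eta$.
A polynomial $\sum_wc_ww$ with at most $s$ terms lies in $I_\rho$ if and only if $\sum_wc_w\,\zeta w\otimes\eta w=0$, that is, if and only if all its monomials annihilate $\zeta$.
Hence $\sh_s(I_\rho)\ne\{0\}$ if and only if there is a solution.

It remains to compute right generators of $I_\rho$.
By linear algebra, we find a finite set $P\ni1$ of words whose images form a basis of the submodule generated by $\zeta\otimes\eta$.
For $w\in P$ and $x\in X$, we compute the element $h_{w,x}\in\spn_KP$ with $wx-h_{w,x}\in I_\rho$.
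Modulo the right ideal generated by these differences, every word lies in $\spn_KP$, by induction on its length.
So they generate $I_\rho$.

(3) By Theorem~\ref{thm post}, there is a finitely presented monoid $M$, generated by $Y$, with undecidable word problem.
For $a,b\in\<Y>$, let
\[
 I=(R_M\cup\{z-x(a-b)x\})\subseteq K\<Y,x,z>.
\]
If $a=b$ in $M$, then $z\in I$.
Suppose that $a\ne b$ in $M$.
The quotient by $I$ is the monoid algebra of the free product of $M$ and $\<x>$.
As a vector space, it is $\bigoplus_{k\ge0}K[M]^{\otimes(k+1)}$, where $h_0xh_1\cdots xh_k$ corresponds to $h_0\otimes\dots\otimes h_k$.
The image of a monomial is a pure tensor each of whose factors is an element of $M$ or the nonzero element $a-b$.
So it is nonzero, and $\mon(I)=\{0\}$.
\end{proof}

We do not know whether one can decide if a finitely generated right ideal of $\QQ\<X>$ contains a nonzero polynomial that is homogeneous with respect to length.

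\end{document}
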